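\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\risk}{\mathcal{R}_{n,m}}

\title{Minimax Functional Treatment Effect Estimation under\\
Continuous-Time Confounding with Sparse Random Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many longitudinal studies, treatment can start at any moment in response to curves that are recorded at only a few visits. Adjusting for the recorded history then leaves confounding behind. We show that this confounding can be removed when the visit dates are random, even if the expected number $m$ of visits per subject stays fixed. We assume that visits follow an independent Poisson process of known rate, that outcomes are bounded, and that the hazard of treatment onset is a bounded function of the current state or a fixed-order polynomial functional of the past. The trajectories need not be continuous, Markov or Gaussian, and several forms of measurement error are allowed. Under these conditions the effect curve is identified. For current-state hazards in a finite-dimensional model that permits confounding, and an $s$-H\"older effect curve, the sup-norm minimax risk with $n$ subjects is of order
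\[
\sqrt{\log n/n}+\{\log n/(nm)\}^{s/(2s+1)}+(nm)^{-1/4}
\]
for every $m\ge1$. The last term is the price of confounding between visits. The same rate holds for nonparametric hazard models with a finite entropy integral when $m$ is bounded or grows slowly enough. In contrast, standard adjustment has worst-case bias of exact order $m^{-1/2}$ however large $n$ is, and fixed visit dates admit no uniformly consistent estimator. For fixed $m$, we also determine the minimax exponent for hazards with memory of every finite order.
\end{abstract}

\section{Introduction}

The effect of a disease or a therapy usually unfolds over time, so it is naturally described by a curve. \citet{testa} develop doubly robust estimation of such a functional average treatment effect (FATE) in the sup-norm, for a treatment assigned at baseline. Their application to the SHARE survey exposes a harder problem. A chronic condition can begin at any time, and its onset may depend on the very health trajectories under study. To obtain a baseline treatment, they take as controls the subjects who never develop the condition. They point out that this introduces immortal-time bias, so that their estimand is not the effect of incident treatment, and that methods for time-varying treatments do not carry over directly to functional data. There is a further obstacle: each curve in their study is seen only seven or eight times in sixteen years.

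Existing approaches fill the gaps between visits by assumption. The g-formula \citep{robins} and its continuous-time versions \citep{lok,roysland,rytgaard} require the history that drives treatment to be observed. \citet{zhang} consider covariates seen at discrete times and obtain consistency in structural nested models under additional conditions on the process. \citet{sun} and \citet{zoumenou} study the errors created by a coarse time grid. Joint models posit a structure for the latent trajectories \citep{tsiatis}, and \citet{aue} obtain nearly minimax rates for sparsely sampled Gauss--Markov curves when dropout is triggered by a recorded value. \citet{cao} fit a Cox model by kernel weighting of the visits close to an event, which relies on smoothness in time. Proximal methods accommodate unobserved time-varying confounders through proxies and completeness conditions \citep{ying}. Minimax theory for discretely sampled curves \citep{cai,berger,chang} concerns settings without confounding.

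In this paper we ask how well the effect curve of an incident treatment can be estimated with no model for the trajectories. The answer rests on an elementary observation. An error $f$ in the hazard matters only through its integral $\Lambda^f$ along a subject's path, and
\[
\int_0^t\Lambda^f\,d\Lambda^f=\tfrac12\Lambda^f(t)^2 .
\]
Hence the accumulated error is an instrument for its own increments, and this instrument is relevant whenever the error matters. With random visit dates, both factors on the left can be estimated without bias from a few records. No trajectory is ever reconstructed.

We make three contributions. First, we prove that the effect curve is identified from Poisson visits, without smoothness or completeness conditions, when the hazard has memory of finite order (Theorem~\ref{th:id}). Second, we construct an estimator and prove lower bounds, which determine the minimax rate in the regimes listed in Theorem~\ref{th:main} and Corollary~\ref{cor:exact}. Third, we show that both ingredients are needed: standard adjustment retains a bias of order $m^{-1/2}$, and fixed visit dates do not identify the effect (Propositions~\ref{prop:standard} and~\ref{prop:fixed}).

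Several tools are borrowed. Using one noisy measurement to correct another is classical in hazard regression \citep{huang}. Our pairwise criterion follows the pattern of $\rho$-estimation \citep{baraud} and adversarial moment estimation \citep{dikkala}, and its analysis uses an offset process \citep{liang}. Our weights are a series version of the Poisson estimator of an exponential path integral \citep{beskos}. One lower bound is a weak-instrument construction \citep{staiger}, and another matches moments with Chebyshev polynomials \citep{wu}.

Section~\ref{sec:id} defines and identifies the target. Section~\ref{sec:est} presents the estimator and the minimax results, and Section~\ref{sec:conc} concludes. Proofs are collected in the Appendix.

\subsection{Notation and setup}

Time runs over $[0,1]$. Each subject is described by a latent element $\omega$ with an arbitrary distribution. It determines the potential outcome curves $\Y^{(u)}:[0,1]\to[-1,1]$, where $u\in[0,1]\cup\{\infty\}$ is the time of treatment onset and $u=\infty$ means no onset. It also determines, for each $t$, the distribution $K_t$ of the record $Z=(X,Y)$ that a visit at time $t$ would produce in the absence of treatment. Here $X$ collects baseline and time-varying covariates in a standard Borel space, and $Y\in[-1,1]$ measures the outcome. Exact measurement corresponds to a point mass $K_t$. All of these objects are jointly measurable. We write
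\[
\nu(dt,dz)=dt\,K_t(dz)
\]
for the subject's distribution of an untreated record at a uniformly random date.

For each of $n$ independent and identically distributed subjects, we observe the onset time $T\in[0,1]\cup\{\infty\}$, the visit dates $S_j$ and the records $Z_j=(X_j,Y_j)$. The symbol $\|\cdot\|$ denotes the sup-norm. We write $A\lesssim B$ if $A\le CB$ for all large $n$ and all $m\ge1$, with $C$ depending only on the model, and $A\asymp B$ if also $B\lesssim A$.

\section{Definition and identification}
\label{sec:id}

Our target is the FATE of incident treatment,
\begin{equation}
\beta(t)=\E\big[\Y^{(T)}(t)-\Y^{(\infty)}(t)\big].
\end{equation}
It compares the population as it is with the same population had onset been prevented. Dividing by $\P(T\le t)$ gives the average effect among the subjects treated by time $t$.

We next describe how the hazard may depend on the trajectory. Fix an integer $k\ge1$, the \emph{order} of the model. For a finite measure $\sigma$ on dated records, let $\sigma_{<t}$ be its restriction to dates before $t$, plus an atom of mass $1-t$ at a blank record. Thus $\nu_{<t}$ is the law of a record drawn at a random date and left blank if that date is not before $t$. For a bounded function $f$ of one dated record and $k-1$ dated or blank records, define
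\begin{equation}
\label{eq:Lambda}
\Lambda^f(t;\sigma_1,\dots,\sigma_k)
=\int_{u\le t}\Big\{\int f(u,z,\cdot)\,
d\big(\sigma_{2,<u}\otimes\cdots\otimes\sigma_{k,<u}\big)\Big\}\,\sigma_1(du,dz),
\end{equation}
and put $\Lambda^f(t)=\Lambda^f(t;\nu,\dots,\nu)$. The expression in Eq.~\ref{eq:Lambda} is linear in $f$ and affine in each measure. For $k=1$ and an exactly measured state $Z(t)$, it reduces to $\Lambda^f(t)=\int_0^tf(u,Z(u))\,du$.

\begin{assumption}[Identifiability]
\label{ass:id}
The following conditions hold.
\begin{enumerate}[label=\textbf{\alph*.}]
\item \textbf{No anticipation.} For $t<u$, one has $\Y^{(u)}(t)=\Y^{(\infty)}(t)=\int y\,K_t(dx,dy)$.
\item \textbf{Confounding through the trajectory.} There is a function $\lambda_0$ with $\|\lambda_0\|\le L$ such that
\[
\P(T>t\mid\omega)=\exp\{-\Lambda^{\lambda_0}(t)\},\qquad t\in[0,1].
\]
\item \textbf{Random visits.} The dates $S_j$ form a Poisson process of known rate $m\ge1$, independent of $(\omega,T)$. Given $\omega$, $T$ and the dates, the records are independent, $Y_j$ has mean $\Y^{(T)}(S_j)$, and $Z_j$ has law $K_{S_j}$ if $S_j<T$.
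\end{enumerate}
\end{assumption}

Condition \textbf{b} is sequential ignorability given the complete trajectory, almost all of which is unobserved. The bound $L$ provides positivity for remaining untreated.

\begin{example}[Hazard models]
With exact measurements, $k=1$ covers every bounded hazard $\lambda_0(t,Z(t))$. Now suppose that a covariate curve $\mathcal X(t)$ is recorded as $\mathcal X(t)+e$, with all quantities bounded.
\begin{itemize}
\item The additive hazard $c(t)+\theta^\top\mathcal X(t)$ has order one whenever $e$ has conditional mean zero.
\item The Cox hazard $c(t)\exp\{\theta^\top\mathcal X(t)\}$ has order one when $e$ has a fixed unknown law independent of $\omega$. Take $\lambda_0(t,z)=c(t)\exp(\theta^\top x)/\E\exp(\theta^\top e)$.
\item With conditionally centered errors, adding a polynomial of degree $k-1$ in the cumulative exposure $\int_0^t\mathcal X(u)\,du$ gives a model of order $k$.
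\end{itemize}
\end{example}

To \emph{split} a subject's visits into streams means to assign each visit to one stream uniformly at random. A stream of rate $\mu$ defines the measure $\hat\nu=\mu^{-1}\sum_{S_j<T}\delta_{(S_j,Z_j)}$, the sum running over its visits. Given $(\omega,T)$, distinct streams are independent, and each $\hat\nu$ has mean $\nu^T$, the restriction of $\nu$ to dates before $T$.

Split the visits into $2k$ streams. Write $\hat\Lambda_1^f$ and $\hat\Lambda_2^f$ for Eq.~\ref{eq:Lambda} evaluated at the first $k$ and the last $k$ of them, and set
\begin{equation}
\label{eq:xi}
\xi_t(f,g)=\int_{[0,t]}\hat\Lambda_1^f(u)\,d\hat\Lambda_2^g(u)-\one\{T\le t\}\,\hat\Lambda_1^f(1).
\end{equation}
This observable quantity is a residual for the candidate hazard $g$, weighted by the instrument $\hat\Lambda^f_1$. Finally, define the seminorm
\[
d_t(f)=\big\{\E\,\Lambda^f(T\wedge t)^2\big\}^{1/2}.
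\]

\begin{lemma}[An error is its own instrument]
\label{lem:key}
Under Assumption~\ref{ass:id}, for every bounded $f$, every real $c$ and every $t\in[0,1]$,
\[
\E\,\xi_t(f,\lambda_0+cf)=\frac c2\,d_t(f)^2 .
\]
\end{lemma}

\begin{theorem}[Identification]
\label{th:id}
Under Assumption~\ref{ass:id}, the equations $\E\,\xi_t(f,\lambda)=0$, for all bounded $f$ and all $t$, have a bounded solution $\lambda$. Every such solution satisfies
\begin{equation}
\label{eq:ipw}
\beta(t)=\E\Big[\Y^{(T)}(t)\Big(1-\one\{T>t\}\,e^{\Lambda^\lambda(t)}\Big)\Big].
\end{equation}
The distribution of the observed data determines $\beta$ almost everywhere, and hence everywhere if $\beta$ is continuous.
\end{theorem}

Note that $\lambda_0$ itself need not be identified.

\section{Estimation and optimality}
\label{sec:est}

\subsection{Estimation}
\label{subsec:est}

Let $N(\varepsilon,\F)$ denote the sup-norm covering number of a class $\F$.

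\begin{assumption}[Estimation]
\label{ass:est}
For a known class $\F$ of functions bounded by $L$ in absolute value, and a known $s>0$:
\begin{enumerate}[label=\textbf{\alph*.}]
\item $\lambda_0\in\F$ and $J(1)<\infty$, where
$J(\rho)=\int_0^\rho\sqrt{\log(e/\varepsilon)+\log N(\varepsilon,\F)}\,d\varepsilon$.
\item The H\"older norm of order $s$ of $\beta$ is at most $L$.
\end{enumerate}
\end{assumption}

Only the effect curve is assumed smooth in time. Let $\rho_n>0$ solve $J(\rho_n)=\sqrt n\,\rho_n^2$. Then $\sqrt{\log n/n}\lesssim\rho_n=o(n^{-1/4})$. We call $\F$ \emph{finite-dimensional} if $\log N(\varepsilon,\F)\lesssim\log(e/\varepsilon)$, in which case $\rho_n\asymp\sqrt{\log n/n}$.

Divide the subjects into two folds of nearly equal size. The estimator has three steps.

\paragraph{Hazard.} With $\Pn$ the average over the first fold, define
\begin{equation}
\label{eq:crit}
\mathcal C(\lambda)=\sup_{\lambda'\in\F,\ t\in[0,1]}
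\Pn\Big[(\xi_t+\xi_1)\Big(\lambda-\lambda',\frac{\lambda+\lambda'}2\Big)\Big].
\end{equation}
Choose $\hat\lambda$ in a countable dense subset of $\F$ with $\mathcal C(\hat\lambda)\le\inf_\F\mathcal C+1/n$. This step has no bandwidth or penalty.

\paragraph{Weights.} Split the visits of each subject in the second fold into a weight half and an outcome half. Fix an integer $R$. For each $r=1,\dots,R$, split the weight half anew into $kr$ streams. Evaluate Eq.~\ref{eq:Lambda} with $f=\hat\lambda$ on $r$ disjoint groups of $k$ streams, obtaining $\hat\Lambda_{r,1},\dots,\hat\Lambda_{r,r}$. Set
\[
\hat W(t)=1+\sum_{r=1}^R\frac1{r!}\prod_{l=1}^r\hat\Lambda_{r,l}(t),
\qquad
B_R=\sum_{r=0}^R\frac{L^r}{r!}\Big(4+\frac{2kr}m\Big)^{kr/2}.
\]

\paragraph{Effect curve.} Divide $[0,1]$ into cells of width $w$. On each cell take the Legendre polynomials $p$ of degree less than $\lceil s\rceil$, extended by zero and scaled so that $\int p^2=w$. For each such $p$ and each subject in the second fold, compute
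\begin{equation}
\label{eq:coef}
H_p=\frac2{mw}\sum_{j\in\text{outcome half}}p(S_j)\,Y_j\big(1-\one\{S_j<T\}\hat W(S_j)\big).
\end{equation}
Clip $H_p$ at $\pm\sqrt{nv/\log n}$, where $v=B_R^2\{1+1/(mw)\}$, and let $\hat c_p$ be the average of the clipped values. The estimator is $\hat\beta=\sum_p\hat c_p\,p$. One may exchange the folds and average, without affecting the bounds below.

\begin{lemma}[Cumulative hazard]
\label{lem:hazard}
Under Assumptions~\ref{ass:id} and~\ref{ass:est}\textbf{a}, for any fixed order $k$,
\[
\E\sup_{t\in[0,1]}d_t(\hat\lambda-\lambda_0)\lesssim\rho_n+(nm)^{-1/4}.
\]
\end{lemma}

\subsection{Optimality}

A lower bound requires the hazard model to permit confounding. We call $\F$ \emph{rich} if there are constants $\ell>b>0$ and two covariate values, labelled $+1$ and $-1$, such that $\F$ contains functions that agree with
\begin{equation}
\label{eq:rich}
\ell,\qquad \ell+bx_1,\qquad \ell+bx_1\cdots x_k
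\end{equation}
whenever all non-blank records carry one of these two values. Here $x_1$ is the current covariate, and $x_i=0$ for a blank record. For $k=1$, this holds for the usual additive and Cox models and for H\"older balls.

Let $\risk=\inf_{\tilde\beta}\sup\E\|\tilde\beta-\beta\|$. The infimum is over all estimators, and the supremum is over all distributions satisfying Assumptions~\ref{ass:id} and~\ref{ass:est}. Put
\[
\delta_{n,m}=\max\Big\{\sqrt{\frac{\log n}n},\ \Big(\frac{\log n}{nm}\Big)^{s/(2s+1)}\Big\}.
\]
This is the familiar sup-norm rate without confounding. Its first term carries a logarithm because individual curves have no regularity; compare \citet{chang}. Our main result is the following.

\begin{theorem}[Minimax rates]
\label{th:main}
Let $\F$ be rich and satisfy $J(1)<\infty$.
\begin{enumerate}[label=\textbf{\alph*.}]
\item If $k=1$ and $m\ge1$, or if $k$ is arbitrary and $m\ge\log n$, then
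\[
\delta_{n,m}+(nm)^{-1/4}\ \lesssim\ \risk\ \lesssim\ \delta_{n,m}+(nm)^{-1/4}+\rho_n .
\]
\item If $k\ge1$ and $m\ge1$ are fixed, then
\[
\risk=n^{-\gamma+o(1)},\qquad
\gamma=\min\Big\{\frac14,\ \frac1{\max(k,2)+1/s}\Big\}.
\]
\end{enumerate}
The upper bounds do not require richness. They are attained by $\hat\beta$, with the deterministic choices of $R$ and $w$ given in Appendix~\ref{app:upper}.
\end{theorem}

Comparing $\rho_n$ with the other terms gives the following.

\begin{corollary}[Exact order]
\label{cor:exact}
In the setting of Theorem~\ref{th:main}\textbf{a}, suppose that $\F$ is finite-dimensional or that $m\le1/(n\rho_n^4)$. Then
\[
\risk\asymp\delta_{n,m}+(nm)^{-1/4}.
\]
In particular, for $k=1$, $s>1/2$ and fixed $m$, one has $\risk\asymp n^{-1/4}$ for every rich class with $J(1)<\infty$.
\end{corollary}

\begin{remark}
With a fixed number of expected visits, a nonparametric hazard model therefore has the same minimax rate as a one-parameter model. For a H\"older ball of smoothness $\alpha>D/2$ in $D$ variables, the condition on $m$ in the Corollary reads $m\lesssim n^{(2\alpha-D)/(2\alpha+D)}$. Reaching the dense-design rate $\sqrt{\log n/n}$ requires $m\gtrsim n/\log^2n$, however smooth $\beta$ is. Without confounding, $(n/\log n)^{1/(2s)}$ visits are enough.
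\end{remark}

\begin{remark}
The lower bound $(nm)^{-1/4}$ uses infinitely smooth latent curves observed with noise, so smoothing the trajectories cannot avoid it. Part \textbf{b} shows the cost of dependence on the past. For $s\ge1$, orders up to three leave the exponent at $1/4$. The exponent tends to zero as $k$ grows.
\end{remark}

The term $(nm)^{-1/4}$ comes from distributions under which the persistent part of a confounder is faint. Away from them, the same estimator attains the unconfounded rate.

\begin{proposition}[Nondegenerate trajectories]
\label{prop:regular}
Let Assumptions~\ref{ass:id} and~\ref{ass:est} hold with $\F$ finite-dimensional, and let $k=1$ or $m\ge\log n$. If $\|\lambda-\lambda_0\|\le\kappa\,d_1(\lambda-\lambda_0)$ for all $\lambda\in\F$, then
\[
\E\|\hat\lambda-\lambda_0\|\lesssim\kappa(1+\kappa)\sqrt{\log n/n},
\qquad
\E\|\hat\beta-\beta\|\lesssim(1+\kappa)\,\delta_{n,m}.
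\]
\end{proposition}

For a linear model $\lambda=\theta^\top\psi$ with bounded $\psi$, the condition holds when the vector $\Lambda^\psi(T\wedge1)$ has a nonsingular second-moment matrix. The estimator does not use $\kappa$.

\subsection{Comparison with standard adjustment}

Let $h(t)$ be the hazard given $\omega$, and let $\bar h(t)$ be the hazard given the records collected before $t$. Inverse probability weighting with a perfect model for $\bar h$ targets
\[
\beta^{\mathrm{obs}}(t)=\E\Big[\Y^{(T)}(t)\Big(1-\one\{T>t\}\,e^{\int_0^t\bar h(u)\,du}\Big)\Big].
\]
This is the functional obtained by assuming that the recorded history suffices to control confounding.

\begin{proposition}[Bias of standard adjustment]
\label{prop:standard}
Under Assumption~\ref{ass:id} with $k=1$,
\[
\|\beta^{\mathrm{obs}}-\beta\|\le\frac{4Le^L}{\sqrt m}.
\]
If $\F$ is rich, then for every $m\ge1$ some distribution satisfying Assumptions~\ref{ass:id} and~\ref{ass:est} has $\|\beta^{\mathrm{obs}}-\beta\|\gtrsim m^{-1/2}$.
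\end{proposition}

The minimax term $(nm)^{-1/4}$ is the geometric mean of this bias and the parametric error $n^{-1/2}$. Both results depend on the dates being random.

\begin{proposition}[Fixed visit dates]
\label{prop:fixed}
Let $\F$ be rich, and replace the Poisson dates by any deterministic finite set. Then the minimax risk is bounded below by a positive constant that depends neither on $n$ nor on that set.
\end{proposition}

\section{Conclusion}
\label{sec:conc}

We have shown that confounding between visits need not be assumed away or removed through a model for the trajectories. With independent Poisson dates and a hazard of finite order, a fixed expected number of records per subject identifies the effect curve of an incident treatment. Under an entropy condition on the hazard model and smoothness of the effect curve, it also yields a polynomial rate of convergence. This is an argument for randomizing interview dates in panel surveys.

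Some questions remain open. The bounds in Theorem~\ref{th:main}\textbf{a} need not match for infinite-dimensional hazard classes with $m\gg1/(n\rho_n^4)$. A doubly robust correction is a natural way to try to close this gap. We have not determined the rate for $k\ge2$ when $m$ diverges more slowly than $\log n$. We give risk bounds rather than a limiting process, so calibrated simultaneous bands require further work, as does efficient minimization of Eq.~\ref{eq:crit} over large classes. Finally, the analysis assumes that onset times are recorded exactly and that visits do not depend on the subject's state.

\appendix

\section{Proofs of main results}

Besides the inequalities of Bernstein and Dudley, we use two published facts.

\paragraph{Local maximal inequality \citep[Theorem 2.1]{vw}.}
Let $\mathcal H$ be a measurable class of functions bounded by $1$, with second moments at most $\rho^2<1$. Put $I=\sup_Q\int_0^\rho\sqrt{1+\log N(\varepsilon,\mathcal H,L^2(Q))}\,d\varepsilon$, where $Q$ ranges over finitely supported probabilities. Then
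\begin{equation}
\label{eq:local}
\E\sup_{g\in\mathcal H}|(\Pn-\E)g|\lesssim\frac I{\sqrt n}+\frac{I^2}{n\rho^2}.
\end{equation}

\paragraph{Testing bounds \citep[Chapter 2]{tsybakov}.}
The minimax risk is at least a constant multiple of $\Delta$ in either of two cases. In the first, two sample distributions have targets at distance $\Delta$ and total variation distance at most $1/2$. In the second, $M+1\ge3$ sample distributions $P_0,\dots,P_M$ have targets at pairwise distance at least $\Delta$, and $\mathrm{KL}(P_j,P_0)\le(\log M)/10$ for all $j$.

\subsection{Lemma \ref{lem:key}}

The statistic $\xi_t$ is affine in each of $2k$ conditionally independent measures with mean $\nu^T$. Therefore
\begin{equation}
\label{eq:xio}
\xi^\circ_t(f,g):=\E[\xi_t(f,g)\mid\omega,T]
=\int_0^{T\wedge t}\Lambda^f\,d\Lambda^g-\one\{T\le t\}\Lambda^f(T).
\end{equation}
Given $\omega$, the process $M(u)=\one\{T\le u\}-\Lambda^{\lambda_0}(T\wedge u)$ is a martingale, and $\Lambda^f$ is a fixed Lipschitz function vanishing at zero. Hence
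\begin{equation}
\label{eq:decomp}
\xi^\circ_t(f,\lambda_0+cf)=\frac c2\Lambda^f(T\wedge t)^2-\int_0^t\Lambda^f\,dM .
\end{equation}
The last term has mean zero, which proves the Lemma. For later use, the martingale isometry shows that its second moment is $\E[\one\{T\le t\}\Lambda^f(T)^2]\le d_t(f)^2$. \qed

\subsection{Theorem \ref{th:id}}

Lemma~\ref{lem:key} with $c=0$ shows that $\lambda_0$ is a solution. Let $\lambda$ be any bounded solution. Taking $f=\lambda-\lambda_0$ and $c=1$ gives $d_t(f)=0$, so $\Lambda^\lambda(t)=\Lambda^{\lambda_0}(t)$ almost surely on $\{T>t\}$. By Assumption~\ref{ass:id}\textbf{a} and \textbf{b},
\[
\E\big[\Y^{(T)}(t)\one\{T>t\}e^{\Lambda^{\lambda_0}(t)}\big]=\E\,\Y^{(\infty)}(t).
\]
This proves Eq.~\ref{eq:ipw}.

Now form $\hat W$ as in Section~\ref{subsec:est}, with $\lambda$ in place of $\hat\lambda$. On $\{T>t\}$, independence of the streams gives
\begin{equation}
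\label{eq:EW}
\E[\hat W(t)\mid\omega,T]=\sum_{r=0}^R\frac{\Lambda^\lambda(t)^r}{r!}.
\end{equation}
The outcome half is conditionally independent of $\hat W$ and has rate $m/2$. For any bounded function $p$, the observable statistic $wH_p$ of Eq.~\ref{eq:coef} therefore has mean
\begin{equation}
\label{eq:EH}
\int_0^1p(t)\,\E\Big[\Y^{(T)}(t)\Big(1-\one\{T>t\}\sum_{r=0}^R\frac{\Lambda^\lambda(t)^r}{r!}\Big)\Big]dt .
\end{equation}
As $R\to\infty$, this converges to $\int p\beta$. All these integrals are thus identified. \qed

\subsection{Lemma \ref{lem:hazard}}

We first control the randomness due to the visits.

\begin{lemma}
\label{lem:visits}
Let $\mathcal G$ be a class of pairs $(f,g)$ of functions bounded by a fixed constant, equipped with the sup-norm. Then
\[
\E\sup_{(f,g)\in\mathcal G,\ t}\big|\Pn(\xi_t-\xi_t^\circ)(f,g)\big|
\lesssim\frac1{\sqrt{nm}}\int_0^1\sqrt{1+\log N(\varepsilon,\mathcal G)}\,d\varepsilon .
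\]
\end{lemma}

\begin{proof}
Each stream has rate $\mu=m/(2k)$. Replace the measures $\hat\nu_1,\dots,\hat\nu_{2k}$ by $\nu^T$ one at a time. This writes $\xi_t-\xi_t^\circ$ as a sum of $2k$ differences. For subject $i$, the $l$-th difference is
\[
\int\phi_{f,g,t}(i,o)\,(\hat\nu_{i,l}-\nu^T_i)(do).
\]
Here $\phi_{f,g,t}(i,o)$ is the change in Eq.~\ref{eq:xi} when a unit mass at the dated record $o$ is added to the $l$-th measure, the earlier measures having been replaced by $\nu_i^T$. It does not depend on stream $l$.

Let $F_i=C\prod_{l'>l}(1+|\hat\nu_{i,l'}|)$, where $|\cdot|$ is total mass. For a suitable $C$, the function $\phi_{f,g,t}(i,o)$ is bounded by $F_i$ and is $F_i$-Lipschitz in $(f,g)$. Each mass is at most $1/\mu$ times the number of visits in its stream, and these numbers are independent Poisson$(\mu)$ variables. Thus $\E F_i^2\lesssim1$.

We next bound covering numbers in $t$. If $f,g\ge0$, each of the two terms in Eq.~\ref{eq:xi} integrates a nonnegative kernel that is nondecreasing in $t$. Splitting $f$ and $g$ into positive and negative parts, we can therefore write $\phi_{f,g,t}$ as a signed sum of at most six families $\psi_t$, each nondecreasing in $t$ and satisfying $0\le\psi_t\le F$. For any finitely supported probability $Q$ and $t'<t$,
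\[
Q(\psi_t-\psi_{t'})^2\le Q(F\psi_t)-Q(F\psi_{t'}).
\]
Partitioning the range of $t\mapsto Q(F\psi_t)$ shows that each family is covered by $C\varepsilon^{-2}$ balls of radius $\varepsilon\|F\|_{L^2(Q)}$. Consequently, at radius $C\varepsilon\|F\|_{L^2(Q)}$, the class $\{\phi_{f,g,t}\}$ has log covering number at most $\log N(\varepsilon,\mathcal G)+C\log(e/\varepsilon)$.

Condition on all $(\omega_i,T_i)$ and on the streams other than $l$. The points $(i,o)$ of stream $l$ form a Poisson process. Its difference with an independent copy is a Poisson process of twice the intensity, carrying independent fair signs. Symmetrization and Dudley's inequality bound the expected supremum of the $l$-th averaged difference by a constant times the entropy integral times
\[
\frac1{n\mu}\,\E\Big(\sum_{\text{points }(i,o)}F_i^2\Big)^{1/2}
\le\frac1{n\mu}\Big(2\mu\sum_i\E F_i^2\Big)^{1/2}\lesssim\frac1{\sqrt{nm}}.
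\]
Summing over $l$ completes the proof.
\end{proof}

We now prove Lemma~\ref{lem:hazard}. For $f\in\F-\lambda_0$, write
\[
D_t(f)^2=d_t(f)^2+d_1(f)^2,\qquad
\Xi_t(f)=\Pn(\xi_t+\xi_1)(f,\lambda_0+f/2).
\]
By Lemma~\ref{lem:key}, $\E\,\Xi_t(f)=D_t(f)^2/4$. Define
\[
\Omega=\sup_{f,t}\Big\{\big|\Xi_t(f)-\tfrac14D_t(f)^2\big|-\tfrac18D_t(f)^2\Big\}\ \ge0 .
\]

\emph{Basic inequality.} Put $\hat f=\hat\lambda-\lambda_0$. Taking $\lambda'=\lambda_0$ in Eq.~\ref{eq:crit} gives, for every $t$,
\[
\mathcal C(\hat\lambda)\ge\Xi_t(\hat f)\ge\tfrac18D_t(\hat f)^2-\Omega.
\]
Because $\xi_t$ is linear in its first argument, $\mathcal C(\lambda_0)=\sup_{f,t}\{-\Xi_t(f)\}\le\Omega$. The definition of $\hat\lambda$ then yields
\begin{equation}
\label{eq:basic}
\sup_tD_t(\hat f)^2\le16\,\Omega+8/n .
\end{equation}

\emph{Variation between subjects.} Let $\zeta_{f,t}=(\xi_t^\circ+\xi_1^\circ)(f,\lambda_0+f/2)$. These functions of $(\omega,T)$ are uniformly bounded. By Eq.~\ref{eq:decomp} and the isometry stated after it, $\E\zeta_{f,t}^2\lesssim D_t(f)^2$. By Eq.~\ref{eq:xio}, they are Lipschitz in $f$, and they are Lipschitz in $t$ apart from the factor $\one\{T\le t\}$.

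It follows that the rescaled functions $\zeta_{f,t}/\max\{1,D_t(f)/\rho_n\}$ have second moments $O(\rho_n^2)$. Their $L^2(Q)$ log covering numbers are at most $\log N(c\varepsilon,\F)+C\log(e/\varepsilon)$, uniformly in $Q$, since the scale factor adds only one parameter in $[0,1]$. Eq.~\ref{eq:local} and the concavity of $J$ give
\[
\Theta_1:=\sup_{f,t}\frac{|(\Pn-\E)\zeta_{f,t}|}{\max\{1,D_t(f)/\rho_n\}},
\qquad
\E\Theta_1\lesssim\frac{J(\rho_n)}{\sqrt n}+\frac{J(\rho_n)^2}{n\rho_n^2}\lesssim\rho_n^2 .
\]

\emph{Variation due to visits.} Let $\Theta_2=\sup_{f,t}|\Xi_t(f)-\Pn\zeta_{f,t}|$. Lemma~\ref{lem:visits} gives $\E\Theta_2\lesssim(nm)^{-1/2}$. Combining the two sources of error,
\[
\Omega\le\Theta_2+\sup_{D\ge0}\Big\{\Theta_1\Big(1+\frac D{\rho_n}\Big)-\frac{D^2}8\Big\}
=\Theta_2+\Theta_1+\frac{2\Theta_1^2}{\rho_n^2}.
\]
Hence $\E\sqrt\Omega\lesssim(nm)^{-1/4}+\rho_n$, and Eq.~\ref{eq:basic} completes the proof. \qed

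\subsection{Theorem \ref{th:main}: upper bounds}
\label{app:upper}

Condition on the first fold. By Eq.~\ref{eq:EH}, $\sum_p(\E H_p)\,p$ is the piecewise polynomial projection of
\[
\beta_R(t)=\E\Big[\Y^{(T)}(t)\Big(1-\one\{T>t\}\sum_{r=0}^R\frac{\Lambda^{\hat\lambda}(t)^r}{r!}\Big)\Big].
\]
Since $|\Lambda^{\hat\lambda}|$ and $|\Lambda^{\lambda_0}|$ are at most $L$, Eq.~\ref{eq:ipw} gives
\[
\|\beta_R-\beta\|\le e^L\sup_td_t(\hat\lambda-\lambda_0)+\frac{e^LL^{R+1}}{(R+1)!}.
\]
The projection has bounded norm on bounded functions, and it approximates $\beta$ within $O(w^s)$.

The $r$-th product in $\hat W$ is bounded, uniformly in $t$, by $L^r\prod_{l=1}^{kr}(1+N_l/\mu_r)$. Here $\mu_r=m/(2kr)$ and the $N_l$ are independent Poisson$(\mu_r)$ counts. Since $\E(1+N_l/\mu_r)^2=4+1/\mu_r$, Minkowski's inequality bounds $\sup_t|\hat W(t)|$ by a function of these counts with $L^2$ norm at most $B_R$. The number of outcome visits in a cell is an independent Poisson$(mw/2)$ variable. Therefore $\E H_p^2\lesssim v$.

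Clipping at level $A=\sqrt{nv/\log n}$ changes the mean of $H_p$ by $O(v/A)$. In the choices below, the number of coefficients is polynomial in $n$. Bernstein's inequality and a union bound then give
\[
\E\max_p|\hat c_p-\E H_p|\lesssim\frac vA+\sqrt{\frac{v\log n}n}+\frac{A\log n}n
\lesssim\sqrt{\frac{v\log n}n}.
\]
Only $\lceil s\rceil$ of the bounded functions $p$ are nonzero at any point. Altogether,
\begin{equation}
\label{eq:master}
\E\|\hat\beta-\beta\|\lesssim
\E\sup_td_t(\hat\lambda-\lambda_0)+\frac{L^{R+1}}{(R+1)!}+w^s
+B_R\sqrt{\Big(1+\frac1{mw}\Big)\frac{\log n}n}.
\end{equation}
The first term is controlled by Lemma~\ref{lem:hazard}.

\emph{Part} \textbf{a}. Take $R=\lceil\log n\rceil$ and $w\asymp\delta_{n,m}^{1/s}$. The second term of Eq.~\ref{eq:master} is $O(1/n)$. If $k=1$, then $B_R\le\sum_{r\ge0}L^r(4+2r)^{r/2}/r!<\infty$. If $m\ge\log n$, then $r/m\le2$ for $r\le R$, so again $B_R\lesssim1$. The last two terms are thus $O(\delta_{n,m})$.

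\emph{Part} \textbf{b}. Put $k'=\max(k,2)$ and $\delta=n^{-1/(k'+1/s)}$. Take $w\asymp\delta^{1/s}$, and let $R$ be the least integer with $R^R\ge1/\delta$. Then $R=o(\log n)$, so $C^R=n^{o(1)}$ for every constant $C>0$. By Stirling's formula, the second term of Eq.~\ref{eq:master} is at most $\delta n^{o(1)}$, and $B_R\le\delta^{1-k'/2}n^{o(1)}$. The last term is at most
\[
\delta\,\big(n\delta^{k'+1/s}\big)^{-1/2}n^{o(1)}=\delta n^{o(1)}.
\]
The first term is $O(n^{-1/4})$, which proves the claim. \qed

\subsection{Theorem \ref{th:main}: lower bounds}
\label{app:lower}

All constructions share one template. Fix a smooth $\varphi:[0,1]\to[0,1]$ vanishing on $[1/2,1]$. Write $\Phi_t=\int_0^t\varphi$ and $\Phi=\Phi_1>0$. The latent element contains a variable $U\in[-1,1]$ and a curve $G$ that vanishes on $[0,1/2]$ and satisfies $\|G\|\le1$.

A covariate recorded at time $t$ before onset is a random sign with mean $aU\varphi(t)$, for a constant $a\in[0,1]$. After onset, it is a fair sign. Outcome records are conditionally independent signs with the required mean. The potential outcomes are $\Y^{(u)}=0$ for $u\le1/2$ and $\Y^{(u)}=G$ for $u>1/2$, including $u=\infty$. The hazard is given by one of the functions in Eq.~\ref{eq:rich}, so it equals $\ell$ after time $1/2$. Assumption~\ref{ass:id} holds, and
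\begin{equation}
\label{eq:template}
\beta=-\E\big[\one\{T\le1/2\}\,G\big].
\end{equation}
A \emph{bump of width $w$} is a translate and dilate of a fixed smooth nonnegative function of height one, supported in an interval of length $w$ inside $(1/2,1)$. Its H\"older norm is $O(w^{-s})$. Below, $\chi$ is a fixed bump, and $c>0$ is a small constant that ensures Assumption~\ref{ass:est}\textbf{b}.

We will use one information bound twice. Suppose $U$ is a fair sign, and let $\mathcal O$ consist of the untreated records at all visit dates in $[0,1/2]$. Then
\begin{equation}
\label{eq:info}
\E\big(\E[U\mid\mathcal O]\big)^2\le ma^2 .
\end{equation}
Indeed, by Pinsker's inequality the left side is at most twice the mutual information between $U$ and $\mathcal O$. This information is at most the expected Kullback--Leibler divergence of the records, given $U$, from fair signs. Each visit contributes at most $a^2$, and the expected number of visits is $m/2$.

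\paragraph{The term $\delta_{n,m}$.}
Take $a=0$ and the constant hazard $\ell$. Write $\delta=\delta_{n,m}$ and $w=\delta^{1/s}$. Choose disjoint bumps $\chi_1,\dots,\chi_M$ of width $w$, with $M\asymp1/w$, so that $\log M\gtrsim\log n$. Let $G=\sum_jV_j\chi_j$, with independent signs $V_j$. Under $P_0$ all signs are fair. Under $P_j$ only the law of $V_j$ changes, to have mean $c\delta$.

By Eq.~\ref{eq:template}, the targets have H\"older norm $O(c)$ and are separated by a multiple of $\delta$. The sign $V_j$ enters the data only if a visit falls in the $j$-th bump. Hence the divergence for the whole sample is at most
\[
nc^2\delta^2\min(1,mw)\le c^2\log n .
\]
The second testing bound gives $\risk\gtrsim\delta_{n,m}$.

\paragraph{The term $(nm)^{-1/4}$.}
Let $U$ be a sign, and let $G=cU\chi$. Under $P_0$, the sign is fair and the hazard is $\ell$. Under $P_1$, take $\lambda_0=\ell+bx_1$, so that the hazard is $\ell+abU\varphi(t)$, and let
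\[
P_1(U=u)=\frac{e^{abu\Phi}}{2\cosh(ab\Phi)}.
\]
Under both distributions, $U$ is fair given $T>1/2$. By Eq.~\ref{eq:template}, the two targets are $0$ and $-c\tanh(ab\Phi)\chi$. Their distance is of order $a$.

Given $(U,T)$, the records have the same law under $P_0$ and $P_1$. On $\{T>1/2\}$, the likelihood ratio of $(U,T)$ is $1/\cosh(ab\Phi)=1+O(a^2)$. At $T=t\le1/2$, it is
\[
\frac{e^{abU(\Phi-\Phi_t)}}{\cosh(ab\Phi)}\Big(1+\frac{abU\varphi(t)}\ell\Big)
=1+a\,q(t)\,U+O(a^2),
\]
with $q$ bounded and the remainder uniform in $t$. The likelihood ratio of the observed data is the conditional expectation of this ratio under $P_0$.

Under $P_0$, the onset time is independent of $(U,\mathcal O)$. When $T\le1/2$, the data carry information about $U$ only through a part of $\mathcal O$. By Eq.~\ref{eq:info} and Jensen's inequality, the chi-squared divergence for one subject is therefore $O(a^2\cdot ma^2+a^4)=O(ma^4)$. Take $a$ to be a small multiple of $(nm)^{-1/4}$. The two sample distributions are then within $1/2$ in total variation, so $\risk\gtrsim(nm)^{-1/4}$.

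These two lower bounds hold for all $k$ and all $m\ge1$. They prove the lower bound in part \textbf{a}, and in part \textbf{b} for $k\le2$.

\paragraph{The cost of memory.}
Let $m$ be fixed. Take $a=1$ and $\lambda_0=\ell+bx_1\cdots x_k$. The hazard is $\ell+bU^k\varphi(t)\Phi_t^{k-1}$. Thus $\Lambda^{\lambda_0}(t)=\ell t+\theta U^k$ for $t\ge1/2$, where $\theta=b\Phi^k/k$.

Let $\E_*$ denote expectation when $U$ is the cosine of a uniform angle. Give $U$ the density $e^{\theta U^k}/\E_*e^{\theta U^k}$ with respect to this law. Then, conditionally on $T>1/2$, the variable $U$ has the law underlying $\E_*$ and is independent of $T$.

Fix an integer $r\ge1$, and let $C_{kr}$ be the Chebyshev polynomial of degree $kr$. Expanding powers of the cosine shows that $\E_*[C_{kr}(U)U^j]$ lies in $[0,1]$, vanishes for $j<kr$, and equals $2^{-kr}$ for $j=kr$. Let $V$ be a sign with $\E[V\mid U]=0$ under $P_0$ and $\E[V\mid U]=C_{kr}(U)$ under $P_1$. Under $P_1$, its mean $\eta$ satisfies
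\[
\frac{e^{-\theta}\theta^r2^{-kr}}{r!}\le\eta=\frac{\E_*[C_{kr}(U)e^{\theta U^k}]}{\E_*e^{\theta U^k}}\le\frac{e^{2\theta}\theta^r}{r!}.
\]
In particular, $\log(1/\eta)=(1+o(1))\,r\log r$. Let $G=cV\chi_w$, where $\chi_w$ is a bump of width $w=\eta^{1/s}$. Under both distributions, $\E[V\mid T>1/2]=0$. The targets are therefore $0$ and $-c\eta\chi_w$, and both satisfy the H\"older bound.

The onset time and the visit dates have the same joint law under $P_0$ and $P_1$. Condition on them. If $T\le1/2$, or if no visit falls in the bump, the data do not involve $V$. Suppose instead that $T>1/2$ and that fewer than $kr$ visits fall in $[0,1/2]$. The likelihood of the covariate records is then a polynomial in $U$ of degree less than $kr$, which is orthogonal to $C_{kr}$. So these records and $V$ have the same joint law under both distributions.

The total variation distance between the two samples is consequently at most
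\[
n\cdot mw\cdot\frac{m^{kr}}{(kr)!}
=\exp\big\{\log n-(k+1/s+o(1))\,r\log r\big\}.
\]
For any $\varepsilon>0$, choose $r$ with $r\log r\sim(1+\varepsilon)\log n/(k+1/s)$. The distance tends to zero, so
\[
\risk\gtrsim\eta=n^{-(1+\varepsilon)/(k+1/s)+o(1)}.
\]
Letting $\varepsilon\downarrow0$ completes part \textbf{b}. \qed

\subsection{Proposition \ref{prop:regular}}

We refine the treatment of $\Theta_2$ in the proof of Lemma~\ref{lem:hazard}. Consider the pairs
\[
\Big(\frac f{\max(\|f\|,\rho_n)},\ \lambda_0+\frac f2\Big),\qquad f\in\F-\lambda_0 .
\]
They form a bounded class that is a $(2/\rho_n)$-Lipschitz image of $\F$. Its entropy integral is therefore $O(\sqrt{\log n})$. Lemma~\ref{lem:visits} and linearity in the first argument give
\[
\Theta_3:=\sup_{f,t}\frac{|\Xi_t(f)-\Pn\zeta_{f,t}|}{\max(\|f\|,\rho_n)},
\qquad
\E\Theta_3\lesssim\sqrt{\frac{\log n}{nm}}\lesssim\rho_n .
\]
By assumption, $\|f\|\le\kappa D_t(f)$ for every $t$. Hence
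\[
\Omega\le\sup_{D\ge0}\Big\{\Theta_3(\rho_n+\kappa D)+\Theta_1\Big(1+\frac D{\rho_n}\Big)-\frac{D^2}8\Big\}
\lesssim\Theta_3\rho_n+\kappa^2\Theta_3^2+\Theta_1+\frac{\Theta_1^2}{\rho_n^2}.
\]
Eq.~\ref{eq:basic} now yields $\E\sup_td_t(\hat\lambda-\lambda_0)\lesssim(1+\kappa)\rho_n$. The first claim follows from the assumed norm inequality. The second follows from Eq.~\ref{eq:master}, with $R$ and $w$ as in part \textbf{a}. \qed

\section{Standard adjustment and fixed visit dates}

\subsection{Proposition \ref{prop:standard}}

Enlarge the probability space so that an untreated record is available at every visit date. Call the resulting marked process $\Pi$. It is independent of $T$ given $\omega$, and it agrees with the observed records before $T$. We take a predictable version of
\begin{equation}
\label{eq:hbar}
\bar h(t)=\frac{\E[h(t)e^{-\Lambda^{\lambda_0}(t)}\mid\Pi_{<t}]}{\E[e^{-\Lambda^{\lambda_0}(t)}\mid\Pi_{<t}]}\in[0,L],
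\end{equation}
where $\Pi_{<t}$ denotes the records dated before $t$.

\emph{Upper bound.} Define
\[
\Delta(t)=\int_0^{T\wedge t}\{h(u)-\bar h(u)\}\,du,\qquad
A(t)=\frac1m\sum_{S_j\le t,\ S_j<T}\{\lambda_0(S_j,Z_j)-\bar h(S_j)\}.
\]
In the filtration generated by $\omega$, $T$ and the past of $\Pi$, the process $\tilde M=A-\Delta$ is a martingale with $\E\tilde M(t)^2\le4L^2/m$.

On $\{T\ge u\}$, the variable $A(u-)$ is a function of $\Pi_{<u}$. Eq.~\ref{eq:hbar} thus implies $\E\int_0^tA\,d\Delta=0$. Since the derivative of $\Delta$ is adapted,
\[
\tfrac12\E\Delta(t)^2=-\E\int_0^t\tilde M\,d\Delta=-\E[\tilde M(t)\Delta(t)].
\]
By the Cauchy--Schwarz inequality, $\{\E\Delta(t)^2\}^{1/2}\le4L/\sqrt m$. Finally, Eq.~\ref{eq:ipw} gives $|\beta^{\mathrm{obs}}(t)-\beta(t)|\le e^L\,\E|\Delta(t)|$.

\emph{Lower bound.} Use the template of Appendix~\ref{app:lower} with a fair sign $U$, with $G=cU\chi$, and with $\lambda_0=\ell+bx_1$. Then $\bar h(u)=\ell+ab\varphi(u)\bar U(u)$, where $\bar U(u)=\E[U\mid\Pi_{<u}]+O(a)$ by Eq.~\ref{eq:hbar}. By Eq.~\ref{eq:info}, $\E|\bar U(u)|\lesssim a\sqrt m$ for $u\le1/2$. At a point $t$ with $\chi(t)=1$,
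\begin{align*}
\beta^{\mathrm{obs}}(t)-\beta(t)
&=c\,\E\Big[U\Big(1-\exp\int_0^t(\bar h-h)\Big)\Big]\\
&=c\,ab\int_0^{1/2}\varphi(u)\big\{1-\E[U\bar U(u)]\big\}\,du+O(a^2).
\end{align*}
If $a$ is a sufficiently small multiple of $m^{-1/2}$, the right side is at least $c\,ab\Phi/2$. \qed

\subsection{Proposition \ref{prop:fixed}}

Use the same template, now choosing $\varphi$ to vanish at every visit date, with $\Phi\ge1/4$. Let $a=1$, let $U$ be a fair sign, and take $\lambda_0=\ell+bx_1$ and $G=cV\chi$. Under $P_1$, set $V=U$. Under $P_0$, let $V$ be independent of $U$, with the law that $U$ has conditionally on $T>1/2$.

All recorded covariates are fair signs, and $T$ has the same law under both distributions. The outcome records involve $V$ only when $T>1/2$. On that event, $V$ has the same law under $P_0$ and $P_1$, and it is independent of $T$. The observed data therefore have identical distributions.

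However, $\E V=0$ under $P_1$ and $\E V=-\tanh(b\Phi)$ under $P_0$, while $\E[V\one\{T>1/2\}]$ is the same under both. By Eq.~\ref{eq:template}, the two targets are at distance at least $c\tanh(b/4)$. \qed

\end{document}
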